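# Outlier-Robust PCA for Each of the Top $k$ Components from $d+k^2$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $d$-dimensional Gaussian with a small constant fraction of outliers, the top principal component can be found in polynomial time from $O(d)$ samples. Efficiently estimating the whole covariance appears to need about $d^2$. We determine how the cost grows between these extremes. We give a polynomial-time algorithm that uses $O((d+k^2)/\epsilon^2)$ $\epsilon$-corrupted samples and estimates every one of the top $k$ eigenvalues within a factor $1+O(\epsilon\log(1/\epsilon))$. It also outputs components with per-vector and operator-norm guarantees, with no assumption on eigenvalue gaps or the condition number. Thus $\sqrt d$ components cost no more samples than one, up to a constant factor. A low-degree lower bound matches the $k^2$ term. Our main tool is a geometric theorem: for any rotation-invariant closed convex set of $n\times k$ matrices with Gaussian measure at least $1/2$, *all* $k$-dimensional projections of an $n\times d$ Gaussian matrix lie within operator-norm distance $O(\sqrt{d\log(en/d)})$ of that set.

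## 1 Introduction

Principal component analysis (PCA) summarizes a distribution on $\mathbb R^d$ by the leading eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of its covariance $\Sigma$ and the corresponding eigenvectors. With $O(d)$ clean Gaussian samples, the empirical covariance gets each eigenvalue right up to a small relative error. We ask how much of this guarantee an efficient algorithm can retain in the following model.

**Definition 1.1 (Strong Contamination Model).** A set of $n$ points is an *$\epsilon$-corrupted* set of samples from $D$ if it arises by drawing $n$ i.i.d. points from $D$ and letting an adversary, who sees all of them, overwrite at most $\epsilon n$.

Two extreme cases are understood. A direction with variance $(1-O(\epsilon\log(1/\epsilon)))\lambda_1$ can be found from $O(d/\epsilon^2)$ samples in polynomial time [JLT20]. Diakonikolas, Kane, Pensia and Pittas [DKPP23] showed that nearly linear time suffices. On the other hand, estimating all of $\Sigma$ in spectral norm is hard for Statistical Query algorithms with substantially fewer than $d^2$ samples [DKS17]. The authors of [DKPP23] point to this contrast as showing that robust PCA is the easier problem.

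However, PCA turns into covariance estimation as the number of components grows from $1$ to $d$. This raises the question that we study:

> *For how many components does robust PCA stay easy, and how many samples does the $k$-th component cost?*

Existing algorithms for robust $k$-PCA [KSKO20, JKL+24] approximately maximize the *total* variance in the output subspace. This can be done with $O(d/\epsilon^2)$ samples for every $k$ [JKL+24], but it does not answer the question.

**Example 1.2 (Total Variance Can Miss a Component).** Let $\Sigma$ be the projection onto $\mathrm{span}(e_1,\dots,e_k)$. The subspace $\mathrm{span}(e_2,\dots,e_{k+1})$ captures a $1-1/k$ fraction of the variance, so it is a valid output once $k\gtrsim1/\epsilon$. Yet it is orthogonal to a principal component and contains a direction of variance zero. Likewise, knowing all the sums $\lambda_1+\dots+\lambda_j$ within a factor $1\pm1/k$ does not reveal whether $\lambda_k$ is $0$ or $1$.

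### 1.1 Our Results

We ask for the componentwise guarantees that are customary in numerical linear algebra (cf. [MM15, AL16]).

**Definition 1.3 (Componentwise $k$-PCA).** Numbers $\widehat\lambda_1\ge\dots\ge\widehat\lambda_k$ and orthonormal vectors $u_1,\dots,u_k$ form a *componentwise $k$-PCA of $\Sigma$ with error $\eta\in(0,1)$* if the following hold for every $j\le k$, where $U_j=(u_1,\dots,u_j)$.

1. (Eigenvalues) $\lambda_j\le\widehat\lambda_j\le\lambda_j/(1-\eta)$.
2. (Variances) Every unit $v\in\mathrm{span}(u_1,\dots,u_j)$ has $v^\top\Sigma v\ge(1-\eta)\lambda_j$. Every unit $v$ orthogonal to $u_1,\dots,u_{j-1}$ has $v^\top\Sigma v\le\lambda_j/(1-\eta)$.
3. (Angles) For every $\Gamma\in(0,1)$, if the columns of $V$ are orthonormal eigenvectors of $\Sigma$ with eigenvalues at most $(1-\Gamma)\lambda_j$, then $\|V^\top U_j\|_{\rm op}^2\le\eta/\Gamma$.

Throughout, $1\le k\le d$ and $\Sigma$ is an arbitrary unknown positive definite matrix. We take the mean to be zero, which can be arranged by passing to differences of pairs of samples.

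**Theorem 1.4 (Robust Componentwise PCA).** *There are constants $c,C>0$ such that the following holds for $\epsilon\in(0,c)$ and $n\ge C(d+k^2)$. A polynomial-time algorithm, given $\epsilon$, $k$ and an $\epsilon$-corrupted set of $n$ samples from $\mathcal N(0,\Sigma)$, outputs with probability at least $0.99$ a componentwise $k$-PCA of $\Sigma$ with error*
$$\eta=O\Big(\epsilon\log(1/\epsilon)+\sqrt{d/n}+(\epsilon^2k^2/n)^{1/4}\Big).\tag{1}$$
*In particular, $n=O((d+k^2)/\epsilon^2)$ samples give error $O(\epsilon\log(1/\epsilon))$.*

The theorem compares with earlier work as follows.

- (Sample complexity) To our knowledge, the only previous way to get this guarantee for growing $k$ was to estimate all of $\Sigma$. That uses $\widetilde O(d^2/\epsilon^2)$ samples [DKK+16], or roughly $d+\epsilon^2d^2$ samples for constant error [DHPT24b]. For constant $\epsilon$ and $k\le\sqrt d$, we improve $d^2$ to $d$.
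- (Error) Our error does not grow with $k$ or $\lambda_1/\lambda_k$ once $n\gtrsim(d+k^2)/\epsilon^2$. Converting the total-variance guarantee into an angle bound loses a factor $(\lambda_1+\dots+\lambda_k)/\lambda_k\ge k$ [JKL+24, Lemma 1].

Up to logarithmic factors, the first two terms of (1) are necessary for every algorithm, already for $k=1$ (see [DKPP23]). The third term is necessary for low-degree polynomial tests, a standard proxy for efficient algorithms [KWB19].

**Theorem 1.5 (Lower Bound; informal version of Theorem A.1).** *Let $n\ge\max(k^2,\epsilon^{-2})$. Polynomials of degree $D$ in $n$ corrupted Gaussian samples cannot separate $\lambda_k=1$ from $\lambda_k=1-\Omega\big(D^{-1/2}(\epsilon^2k^2/n)^{1/4}\big)$.*

#### Marginals and Subgaussian Distributions

The same dataset gives efficient access to every $k$-dimensional marginal, even one chosen after looking at the data.

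**Theorem 1.6 (All Marginals).** *In the setting of Theorem 1.4, there is a polynomial-time algorithm with the following property. With probability at least $0.99$, simultaneously for all $k$-dimensional subspaces $\mathcal U$, on input $\mathcal U$ it returns a matrix $B$ such that $(1-\eta)\,q^\top Bq\le q^\top\Sigma q\le q^\top Bq$ for all $q\in\mathcal U$, with $\eta$ as in (1).*

As in [JLT20, DKPP23], a distribution with covariance $\Sigma$ is *$r$-subgaussian* if $\mathbf E\,e^{\langle v,x\rangle}\le e^{r\,v^\top\Sigma v/2}$ for all $v\in\mathbb R^d$.

**Theorem 1.7 (Subgaussian Distributions).** *Theorems 1.4 and 1.6 hold for all $r$-subgaussian distributions with error $\eta=O(\sqrt\epsilon+\sqrt{d/n})$. The constants now depend on $r$.*

There is low-degree evidence that improving on $\sqrt\epsilon$ in subgaussian covariance estimation takes more than quadratically many samples [DHPT24b, Section 7.4].

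#### Projections of Gaussian Matrices

All of our upper bounds rest on the next result. Let $\mathrm{St}(d,k)$ be the set of $d\times k$ matrices with orthonormal columns.

**Theorem 1.8 (Projection Theorem).** *Let $k\le d\le n$. Let $\mathcal K\subseteq\mathbb R^{n\times k}$ be closed and convex, have standard Gaussian measure at least $1/2$, and satisfy $\mathcal KQ=\mathcal K$ for all orthogonal $Q\in\mathbb R^{k\times k}$. If $X\in\mathbb R^{n\times d}$ is standard Gaussian, then with probability at least $1-e^{-10d}$,*
$$\sup_{U\in\mathrm{St}(d,k)}\ \min_{G\in\mathcal K}\ \|XU-G\|_{\rm op}\le90\sqrt{d\log(en/d)}.$$

The supremum runs over order $dk$ parameters, but the bound does not depend on $k$. Taking $\mathcal K$ to be an operator-norm ball shows that the order $\sqrt d$ is necessary when $k\ll d$.

### 1.2 Our Techniques

We start from the basic certificate used in [DKPP23]. Outliers and careful filtering can barely decrease the empirical variance in any direction. Hence the filtered second moment matrix $B$, slightly rescaled, always satisfies $B\succeq\Sigma$. If $B$ is also accurate along its own top eigenvector, that vector is a good solution. We show that the same holds for $k$ components: it suffices that $B$ be accurate in *every* direction of its own top-$k$ eigenspace (Lemma 3.2). The algorithm therefore searches that eigenspace for a direction in which $B$ is inflated, filters along it, and repeats.

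In a *fixed* subspace, this search can be done with $O(k^2)$ samples by using a sum-of-squares bound on fourth moments. But our subspaces depend on the data and on the adversary, and there may be many rounds. A union bound over all subspaces costs $dk$ samples. For the usual analysis in Frobenius norm this loss is real. For $k\ll d$, the empirical covariance of clean isotropic data has Frobenius error of order $\sqrt{dk/n}$ on its own top-$k$ eigenspace.

We avoid the loss by asking less of the data. A projection need not have certifiable fourth moments itself. It only has to acquire them after a perturbation of small operator norm. The algorithm can search for this perturbation inside a convex program (Lemma 3.3). Since the matrices with certifiable fourth moments form a convex set, Theorem 1.8 shows that the perturbation always exists.

It remains to prove Theorem 1.8. Gaussian concentration and a union bound give a perturbation of squared Frobenius norm about $dk$, but they do not prevent it from concentrating in one direction. We instead move $XU$ into $\mathcal K$ in blocks of columns of geometrically growing size. The correction to each block is chosen without looking at later blocks. The first $j$ columns then pay for a union bound over only $O(dj)$ parameters, for all $j$ at once. This correction depends on an ordered basis of the subspace. A minimax argument combines the corrections for different bases into one that is small in all directions.

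### 1.3 Related Work

Efficient robust estimation in high dimensions began with [DKK+16, LRV16]; see the book [DK23]. Alternating between PCA and filtering goes back to [XCM13, JLT20, KSKO20]. The work [DKPP23] made this approach nearly linear time for $k=1$, and [JKL+24] extended it by deflation to the total variance of $k$ components.

Sum-of-squares certificates for fourth moments of random matrices are due to [BBH+12]. Such certificates were used for robust covariance estimation in [KSS18], and with near-optimal Gaussian error in [KMZ22]. Lemma 3.3 adapts the moment comparison in these works. We use Talagrand's comparison theorem to pass to subgaussian data, an idea from [DHPT24a]. Our lower bound is the hidden-direction construction of [DKS17] (see also [MW21, DHPT24b]) placed in $k$ dimensions, and we claim no novelty for its method.

Projections of Gaussian data chosen after seeing the data are studied in projection pursuit [DF84, BKN18]. The result closest to Theorem 1.8 is by Montanari and Zhou [MZ22]. For fixed $k$ and proportional $n,d$, they show that such projections are within Wasserstein distance $O(\sqrt{dk/n})$ of a Gaussian, and that the factor $\sqrt k$ is necessary in that metric. Estimation under both outliers and small perturbations of all points is studied in [NGS24, PP24]. There the perturbation belongs to the contamination model, while here it accounts for adaptivity.

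## 2 Preliminaries

**Notation.** We write $a\lesssim b$ for $a=O(b)$, and set $L:=\log(en/d)$. The rows of $X$ are $x_1,\dots,x_n$, and similarly for other matrices with $n$ rows. A random matrix is *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$.

### 2.1 Miscellaneous Facts

**Fact 2.1** ([Mau91])**.** If $A$ is a closed set and $Z$ is standard Gaussian, then $\Pr[Z\in A]\cdot\Pr[\mathrm{dist}(Z,A)>t]\le e^{-t^2/4}$, where the distance is Euclidean.

**Fact 2.2** ([Ver18, Theorem 4.6.1])**.** Let $X\in\mathbb R^{m\times d}$ have independent isotropic $r$-subgaussian rows. With probability at least $1-2e^{-t^2}$, all unit $v$ satisfy $\big|\|Xv\|_2-\sqrt m\big|\lesssim r(\sqrt d+t)$.

**Fact 2.3** (Relative VC inequality; see [BBL05, Theorem 5.1])**.** Let $P_n$ be the empirical measure of $n\ge d$ samples from $P$. For a class of sets of VC dimension $O(d)$, with probability at least $0.999$ every $A$ in the class satisfies $P(A)-P_n(A)\lesssim\sqrt{P(A)\,dL/n}$.

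**Fact 2.4** ([ALPT11, Theorem 1])**.** Let $n\ge N$, and let $\xi_1,\dots,\xi_n\in\mathbb R^N$ be independent. Suppose that their marginals along unit vectors have $\psi_1$-norm $O(1)$, and that $\max_i\|\xi_i\|_2\lesssim(nN)^{1/4}$ with probability at least $1-e^{-\sqrt N}$. Then with probability at least $1-2e^{-\Omega(\sqrt N)}$, all unit $a$ satisfy $\big|\frac1n\sum_i(\langle\xi_i,a\rangle^2-\mathbf E\langle\xi_i,a\rangle^2)\big|\lesssim\sqrt{N/n}$.

**Fact 2.5** (Talagrand's comparison theorem; see [Ver18, Section 8.6])**.** Let $X$ be a random matrix with $\mathbf E\,e^{\langle X,A\rangle}\le e^{r\|A\|_F^2/2}$ for all $A$, and let $G$ be standard Gaussian of the same shape. Then $\mathbf E\,\Phi(X)\lesssim\sqrt r\,\mathbf E\,\Phi(G)$ for every seminorm $\Phi$.

### 2.2 The Sum-of-Squares Norm

A *pseudo-expectation* is a linear functional $\widetilde{\mathbf E}$ on homogeneous quartic polynomials in $v\in\mathbb R^k$ such that $\widetilde{\mathbf E}\|v\|_2^4=1$ and $\widetilde{\mathbf E}\,p(v)^2\ge0$ for all quadratic forms $p$. For $G\in\mathbb R^{n\times k}$, define
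$$\|G\|_{\rm sos}^4:=\max_{\widetilde{\mathbf E}}\ \frac1n\sum_{i=1}^n\widetilde{\mathbf E}\langle g_i,v\rangle^4.$$
This is the value of a semidefinite program of polynomial size.

**Lemma 2.6.** *The function $\|\cdot\|_{\rm sos}$ is a norm, and it is invariant under right multiplication by orthogonal matrices. If $s\in[0,1]^n$ and $H\in\mathbb R^{k\times k}$ has $\|H\|_{\rm op}\le1$, then $\|\mathrm{diag}(s)GH\|_{\rm sos}\le\|G\|_{\rm sos}$.*

*Proof.* The map $g\mapsto\widetilde{\mathbf E}\langle g,v\rangle^4$ is nonnegative. Its second derivative in direction $h$ is $12\,\widetilde{\mathbf E}(\langle g,v\rangle\langle h,v\rangle)^2\ge0$. So $\|\cdot\|^4_{\rm sos}$ is convex, even and homogeneous of degree four. It is positive for $G\neq0$, because evaluation at a unit vector is a pseudo-expectation. Hence its fourth root is a norm.

The set of pseudo-expectations is invariant under orthogonal changes of variables, which gives the invariance. Every contraction $H$ is a convex combination of orthogonal matrices. Finally, $\mathrm{diag}(s)$ multiplies each nonnegative summand by $s_i^4\le1$. ∎

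The following version of the bound in [BBH+12] is proved in Appendix B.

**Lemma 2.7.** *There is a constant $C_0$ such that for $n\ge C_0k^2$, a standard Gaussian $G\in\mathbb R^{n\times k}$ satisfies $\|G\|_{\rm sos}^4\le3+C_0k/\sqrt n$ with probability at least $1/2$.*

### 2.3 Stability Condition on Inliers

Part (a) below is essentially the stability condition of [JLT20, DKPP23], written for whitened data. Parts (b) and (c) bound fourth moments from above and below.

**Definition 2.8 (Stability).** Let $0<\epsilon\le\gamma\le1/100$ and $0<\zeta\le\sqrt\gamma$, and put $\delta:=\gamma^2/\epsilon$. A matrix $X\in\mathbb R^{n\times d}$ is *$(\epsilon,\gamma,\zeta,k)$-stable* if:

- **(a)** For all $w\in[0,1]^n$ with $\sum_i(1-w_i)\le3\epsilon n$, we have $\|\frac1n\sum_iw_ix_ix_i^\top-I\|_{\rm op}\le\gamma$.
- **(b)** For all $U\in\mathrm{St}(d,k)$, there is $E$ with $\|E\|_{\rm op}\le\zeta\sqrt n$ and $\|XU-E\|_{\rm sos}^4\le3+\delta$.
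- **(c)** For all unit $v\in\mathbb R^d$, all $s\in[0,1]^n$ with $\sum_i(1-s_i)\le2\epsilon n$, and all $e\in\mathbb R^n$ with $\|e\|_2\le2\zeta\sqrt n$, we have $\frac1n\sum_i(s_i\langle v,x_i\rangle-e_i)^4\ge3-\delta$.

**Setting 2.9.** The matrix $X$ is $(\epsilon,\gamma,\zeta,k)$-stable. The indices $[n]$ are partitioned into inliers $\mathcal I$ and outliers $\mathcal O$, with $|\mathcal O|\le\epsilon n$. The algorithm sees only the parameters and a matrix $Y\in\mathbb R^{n\times d}$ with $y_i=\Sigma^{1/2}x_i$ for $i\in\mathcal I$.

### 2.4 Filtering

We use a standard soft filter (cf. [DK23]). Call $w\in[0,1]^n$ *safe* if $\sum_{i\in\mathcal I}(1-w_i)\le\sum_{i\in\mathcal O}(1-w_i)$, and define
$$B_w:=\frac1{(1-\gamma)n}\sum_iw_iy_iy_i^\top.$$
If $w$ is safe, then $w\mathbf 1_{\mathcal I}$ has total weight at least $(1-2\epsilon)n$. Part (a) then gives $B_w\succeq\Sigma$.

For $q\in\mathbb R^d$, the procedure $\mathrm{Filter}(w,q)$ is as follows. Put $\tau_i=\langle q,y_i\rangle^2$. Let $\mathcal T$ consist of the $\lfloor\epsilon n\rfloor$ indices with the largest $w_i\tau_i$, and let $\tau_{\max}=\max\{\tau_i:i\in\mathcal T,\ w_i>0\}$. For each $i\in\mathcal T$, replace $w_i$ by $w_i(1-\tau_i/\tau_{\max})$.

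**Lemma 2.10 (Filtering).** *In Setting 2.9, suppose that $w$ is safe, $q^\top B_wq=1$ and $q^\top\Sigma q\le1-7\gamma$. Then $\mathrm{Filter}(w,q)$ is safe and has strictly smaller support than $w$.*

*Proof.* We have $\frac1n\sum_iw_i\tau_i=1-\gamma$. By (a), the inliers contribute at most $(1+\gamma)(1-7\gamma)\le1-6\gamma$ to this average. So $\mathcal O$ contributes at least $5\gamma$, and by its choice so does $\mathcal T$.

Applying (a) to $\mathbf 1$ and to $\mathbf 1-\mathbf 1_{\mathcal T}$ shows that $\mathcal T\cap\mathcal I$ contributes at most $2\gamma$. Thus $\mathcal T\cap\mathcal O$ contributes at least $3\gamma$. The weight removed from $i\in\mathcal T$ is proportional to $w_i\tau_i$, so the outliers lose more weight than the inliers. An index attaining $\tau_{\max}$ gets weight zero. ∎

## 3 Robust $k$-PCA under Stability

**Organization.** This section is deterministic. Section 3.1 shows that the conclusion of the following theorem yields a componentwise PCA. Section 3.2 analyzes the convex program in the algorithm, and Section 3.3 proves the theorem.

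**Theorem 3.1.** *Consider Setting 2.9. Let $\mathcal U(\cdot)$ be any polynomial-time rule that assigns a $k$-dimensional subspace to each positive definite matrix. Algorithm 1 runs in polynomial time and returns $B\succeq\Sigma$ such that $q^\top\Sigma q\ge(1-52\gamma)\,q^\top Bq$ for all $q\in\mathcal U(B)$.*

> **Algorithm 1**
>
> Set $w=\mathbf 1$ and repeat the following steps.
>
> 1. Let $B=B_w$. Choose $T\in\mathbb R^{d\times k}$ with column span $\mathcal U(B)$ and $T^\top BT=I$. Let $Z=YT$.
> 2. Find $s\in[0,1]^n$ and $F\in\mathbb R^{n\times k}$ such that
> $$\sum_i(1-s_i)\le\epsilon n,\qquad\|F\|_{\rm op}\le\zeta\sqrt n,\qquad\|\mathrm{diag}(s)Z-F\|_{\rm sos}^4\le3+\delta.\tag{2}$$
> 3. Let $M=\frac1n\sum_is_i^2z_iz_i^\top$. If $\lambda_{\min}(M)\ge1-8\gamma$, return $B$.
> 4. Otherwise, let $a$ be a unit eigenvector for $\lambda_{\min}(M)$, and set $w\leftarrow\mathrm{Filter}(w,Ta)$.

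The constraints (2) are convex in $(s,F)$, and an optimal pseudo-expectation gives a separation oracle for the last one. As usual, we treat the program as solved exactly. Satisfying the two norm constraints only with $2\zeta$ and $2\delta$ in place of $\zeta$ and $\delta$ would change just the constants.

### 3.1 Certificate Lemma

**Lemma 3.2 (Certificate for $k$ Components).** *Let $B\succeq\Sigma$ have top eigenpairs $(\widehat\lambda_j,u_j)_{j\le k}$. Suppose that $q^\top\Sigma q\ge(1-\eta)\,q^\top Bq$ for all $q\in\mathrm{span}(u_1,\dots,u_k)$. Then these eigenpairs are a componentwise $k$-PCA of $\Sigma$ with error $\eta$.*

*Proof.* Since $B\succeq\Sigma$, we have $\widehat\lambda_j\ge\lambda_j$. Every unit $v\in\mathrm{span}(u_1,\dots,u_j)$ has $v^\top\Sigma v\ge(1-\eta)\widehat\lambda_j$, so the Courant–Fischer theorem gives $\lambda_j\ge(1-\eta)\widehat\lambda_j$. Every unit $v$ orthogonal to $u_1,\dots,u_{j-1}$ has $v^\top\Sigma v\le v^\top Bv\le\widehat\lambda_j$. This proves the first two items of Definition 1.3.

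For the third, let $\sigma=\|V^\top U_j\|_{\rm op}$. A top singular pair of $V^\top U_j$ gives unit vectors $v\in\mathrm{span}(V)$ and $u\in\mathrm{span}(U_j)$ with $U_jU_j^\top v=\sigma u$ and $VV^\top u=\sigma v$. Put $\Delta=u^\top Bu-v^\top\Sigma v$. Since $v^\top\Sigma v\le(1-\Gamma)\lambda_j$ and $u^\top Bu\ge\lambda_j$, we have $\Delta\ge\Gamma\,u^\top Bu>0$.

The span of $U_j$ is invariant under $B$, and the span of $V$ is invariant under $\Sigma$. Therefore $v^\top(B-\Sigma)u=\sigma\Delta$. Moreover,
$$v^\top Bv\le\sigma^2u^\top Bu+(1-\sigma^2)\widehat\lambda_j\le u^\top Bu,$$
so $v^\top(B-\Sigma)v\le\Delta$. Cauchy–Schwarz for the positive semidefinite form $B-\Sigma$ now gives
$$\sigma^2\Delta^2\le\big(v^\top(B-\Sigma)v\big)\big(u^\top(B-\Sigma)u\big)\le\Delta\cdot\eta\,u^\top Bu\le\Delta^2\,\eta/\Gamma.\qquad∎$$

### 3.2 Finding an Inflated Direction

The next lemma says that $M$ closes at least half of the gap between $B$ and $\Sigma$, up to $O(\gamma)$, in every direction of the subspace.

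**Lemma 3.3.** *In Setting 2.9, let $T\in\mathbb R^{d\times k}$ have full column rank and satisfy $T^\top\Sigma T\preceq I$, and let $Z=YT$. Then (2) is feasible. For every solution of (2) and every unit $a\in\mathbb R^k$, writing $\sigma^2=a^\top T^\top\Sigma Ta$, we have*
$$(1-\gamma)\sigma^2\le a^\top Ma\le\frac{1+\sigma^2}2+18\gamma.$$

*Proof.* *Feasibility.* Take a polar decomposition $\Sigma^{1/2}T=UH$, where $U\in\mathrm{St}(d,k)$ and $\|H\|_{\rm op}\le1$. Let $E$ be given by (b) for this $U$. Set $s=\mathbf 1_{\mathcal I}$ and $F=\mathrm{diag}(s)EH$. Then $\mathrm{diag}(s)Z-F=\mathrm{diag}(s)(XU-E)H$, so (2) holds by Lemma 2.6.

*Inliers.* Now fix any solution $(s,F)$. The unit vector $v=\Sigma^{1/2}Ta/\sigma$ satisfies $\langle a,z_i\rangle=\sigma\langle v,x_i\rangle$ for $i\in\mathcal I$. The weights $s_i^2\mathbf 1_{\mathcal I}(i)$ have total at least $(1-3\epsilon)n$. By (a),
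$$(1-\gamma)\sigma^2\le\frac1n\sum_{i\in\mathcal I}s_i^2\langle a,z_i\rangle^2\le\sigma^2+\gamma.\tag{3}$$
This proves the lower bound.

*Outliers.* Put $f=Fa$ and $h_i=s_i\langle a,z_i\rangle-f_i$. Evaluation at $a$ is a pseudo-expectation, so (2) gives $\frac1n\sum_ih_i^4\le3+\delta$. It also gives $\|f\|_2\le\zeta\sqrt n$. We claim that
$$\frac1n\sum_{i\in\mathcal O}h_i^4\le6(1-\sigma^2)+2\delta.\tag{4}$$
If $\sigma<1/2$, the right side exceeds $3+\delta$. If $\sigma\ge1/2$, apply (c) with weights $s\mathbf 1_{\mathcal I}$ and $e=f\mathbf 1_{\mathcal I}/\sigma$. This gives $\frac1n\sum_{i\in\mathcal I}h_i^4\ge\sigma^4(3-\delta)$, and (4) follows because $1-\sigma^4\le2(1-\sigma^2)$.

By Cauchy–Schwarz, (4), and the relations $\epsilon\delta=\gamma^2$ and $\zeta^2\le\gamma$,
$$\frac1n\sum_{i\in\mathcal O}(h_i+f_i)^2\le2\sqrt{6\epsilon(1-\sigma^2)+2\gamma^2}+2\gamma\le\frac{1-\sigma^2}2+12\epsilon+5\gamma.$$
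The last step uses $2\sqrt{6\epsilon x}\le x/2+12\epsilon$. Adding (3) and using $\epsilon\le\gamma$ completes the proof. ∎

### 3.3 Proof of Theorem 3.1

The initial weights are safe. Suppose that $w$ is safe at the start of a round. Then $B\succeq\Sigma\succ0$, so $T$ exists and $T^\top\Sigma T\preceq I$. Hence Lemma 3.3 applies.

If the algorithm returns, every unit $a$ satisfies $(1+\sigma^2)/2+18\gamma\ge1-8\gamma$, that is, $\sigma^2\ge1-52\gamma$. The vectors $q=Ta$ are exactly the elements of $\mathcal U(B)$ with $q^\top Bq=1$, so the conclusion holds.

Otherwise, the vector $q=Ta$ in Step 4 has $q^\top Bq=1$ and $q^\top\Sigma q\le(1-8\gamma)/(1-\gamma)\le1-7\gamma$. By Lemma 2.10, the new weights are safe and have smaller support. Safe weights have at most $2\epsilon n$ zeros, so the algorithm returns within $2\epsilon n+1$ rounds. ∎

## 4 Stability from $d+k^2$ Samples

**Organization.** Section 4.1 proves the projection theorem. Section 4.2 uses it to establish stability, and Section 4.3 deduces the main results.

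### 4.1 Proof of Theorem 1.8

Let $b_j=8^{j-1}$, and let $m$ be the smallest index with $b_m\ge k$. Put $k_0=0$ and $k_j=\min(b_j,k)$. For a matrix $Z$, the *$j$-th block* $Z^{(j)}$ consists of columns $k_{j-1}+1,\dots,k_j$, and $Z^{(\le j)}$ consists of the first $k_j$ columns.

#### Rounding One Block at a Time

**Lemma 4.1.** *There is a measurable map $R:\mathbb R^{n\times k}\to\mathcal K$ such that $R(Z)^{(j)}$ depends only on $Z^{(\le j)}$ and, for standard Gaussian $Z$,*
$$\Pr\big[\|Z^{(j)}-R(Z)^{(j)}\|_F>t\big]\le2^{j+1}e^{-t^2/4}.$$

*Proof.* For $A\in\mathbb R^{n\times k_j}$, let $p_j(A)$ be the probability that $A$, completed with independent standard Gaussian columns, lies in $\mathcal K$. Let $\mathcal K_j=\{A:p_j(A)\ge2^{-j-1}\}$. The function $p_j$ is upper semicontinuous by Fatou's lemma and log-concave by Prékopa's theorem. So $\mathcal K_j$ is closed and convex. The empty matrix lies in $\mathcal K_0$, and $\mathcal K_m=\mathcal K$.

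For $A\in\mathcal K_{j-1}$, let $\pi$ be the Gaussian measure of the section $\{A':(A,A')\in\mathcal K_j\}$. Averaging over a Gaussian block $A'$ gives
$$2^{-j}\le p_{j-1}(A)=\mathbf E\,p_j(A,A')\le\pi+2^{-j-1}.$$
Thus $\pi\ge2^{-j-1}$.

Given $A=R(Z)^{(\le j-1)}\in\mathcal K_{j-1}$, define $R(Z)^{(j)}$ to be the unique point of this section nearest to $Z^{(j)}$ in Frobenius norm. The section is determined by $Z^{(\le j-1)}$, which is independent of $Z^{(j)}$. Conditioning on it and applying Fact 2.1 gives the bound. ∎

#### A Nested Net

Put $\kappa=\sqrt{d/n}$.

**Lemma 4.2.** *There is a finite set $\mathcal W\subseteq\mathrm{St}(d,k)$ with the following properties.*

1. *For each $j$, the prefix $W^{(\le j)}$ takes at most $e^{2Ldb_j}$ values as $W$ ranges over $\mathcal W$.*
2. *For each $U\in\mathrm{St}(d,k)$, some $W\in\mathcal W$ satisfies $\|(U-W)^{(\le j)}\|_F^2\le6\kappa^2b_j$ for all $j$.*

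*Proof.* We build $\mathcal W$ block by block. Given a prefix $W^{(\le j-1)}$, consider all $d\times(k_j-k_{j-1})$ matrices whose columns are orthonormal and orthogonal to the prefix. Extend the prefix by each element of a $\kappa$-net of this set in operator norm. By the volume bound, the net can be chosen with at most $(3/\kappa)^{d(k_j-k_{j-1})}$ points. The first item follows since $\log(3/\kappa)\le2L$.

Given $U$, we choose the blocks of $W$ in order. Let $a_j=\|(U-W)^{(\le j)}\|_F^2$, with $a_0=0$. Let $\Pi$ project onto the orthogonal complement of the columns of $W^{(\le j-1)}$, and let $c_i\in[0,1]$ be the singular values of $\Pi U^{(j)}$. Since $U^{(j)}$ is orthogonal to $U^{(\le j-1)}$,
$$\sum_i(1-c_i^2)=\big\|(W^{(\le j-1)}-U^{(\le j-1)})^\top U^{(j)}\big\|_F^2\le a_{j-1}.$$

The range of $\Pi$ has dimension at least $k_j-k_{j-1}$. So $\Pi U^{(j)}$ has a polar factor $P$ with orthonormal columns in that range, and
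$$\|U^{(j)}-P\|_F^2=2\sum_i(1-c_i)\le2a_{j-1}.$$
Let $W^{(j)}$ be a net point within $\kappa$ of $P$, so that $\|P-W^{(j)}\|_F^2\le\kappa^2b_j$. Then $a_j\le5a_{j-1}+2\kappa^2b_j$. The second item follows by induction, as $5\cdot6/8+2\le6$. ∎

#### Rounding All Projections

**Lemma 4.3.** *With probability at least $1-e^{-10d}$, for every $U\in\mathrm{St}(d,k)$ there is $G\in\mathcal K$ such that $\|(XU-G)^{(j)}\|_F\le26\sqrt{Ldb_j}$ for all $j$.*

*Proof.* For fixed $W\in\mathcal W$, the matrix $XW$ is standard Gaussian. The event
$$\|(XW-R(XW))^{(j)}\|_F>8\sqrt{Ldb_j}$$
depends on $W$ only through $W^{(\le j)}$. By Lemmas 4.1 and 4.2, the probability that it occurs for some $j$ and $W$ is at most
$$\sum_je^{2Ldb_j}\,2^{j+1}\,e^{-16Ldb_j}\le\sum_je^{-12db_j}\le e^{-10d}/2.$$
By Gaussian concentration, $\|X\|_{\rm op}\le7\sqrt n$ except with probability $e^{-12n}\le e^{-10d}/2$.

Suppose that none of these failures occurs. Given $U$, take $W$ from Lemma 4.2 and let $G=R(XW)$. Then
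$$\|(XU-G)^{(j)}\|_F\le7\sqrt n\cdot\kappa\sqrt{6b_j}+8\sqrt{Ldb_j}\le26\sqrt{Ldb_j}.\qquad∎$$

#### From Blocks to the Operator Norm

Assume the event of Lemma 4.3, and fix $U$. For $G\in\mathcal K$ and a $k\times k$ matrix $\rho\succeq0$ of trace one, let
$$\Psi(G,\rho)=\operatorname{tr}\big((XU-G)\,\rho\,(XU-G)^\top\big).$$
This function is continuous, convex in $G$ and linear in $\rho$, and $\rho$ ranges over a compact convex set. By Sion's minimax theorem,
$$\min_{G\in\mathcal K}\|XU-G\|_{\rm op}^2=\min_G\max_\rho\Psi(G,\rho)=\sup_\rho\inf_G\Psi(G,\rho).$$

Fix $\rho=Q\,\mathrm{diag}(\rho_1,\dots,\rho_k)\,Q^\top$ with $Q$ orthogonal and $\rho_1\ge\dots\ge\rho_k$. Apply Lemma 4.3 to $UQ$ to obtain $G'\in\mathcal K$. Then $G=G'Q^\top$ also lies in $\mathcal K$, and
$$\Psi(G,\rho)=\sum_{i=1}^k\rho_i\,\|(XUQ-G')e_i\|_2^2\le26^2Ld\sum_{j=1}^mb_j\,\rho_{k_{j-1}+1}.$$

The term $j=1$ of the last sum is at most $1$. For $2\le j\le m$, block $j-1$ has at least $b_j/10$ columns, and each of its indices $i$ has $\rho_i\ge\rho_{k_{j-1}+1}$. So the remaining terms add up to at most $10\sum_i\rho_i=10$. Hence $\Psi(G,\rho)\le11\cdot26^2Ld\le90^2Ld$, which proves Theorem 1.8. ∎

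### 4.2 Establishing Stability

**Lemma 4.4.** *Let $\epsilon\in(0,c)$ and $n\ge C(d+k^2)$, and put $\beta=\sqrt{d/n}$ and $\zeta=C_1\beta\sqrt L$. For suitable constants $c,C,C_1,C_2$, a matrix $X\in\mathbb R^{n\times d}$ with i.i.d. rows is $(\epsilon,\gamma,\zeta,k)$-stable with probability at least $0.99$ in each of the following cases.*

1. *The rows are $\mathcal N(0,I)$, and $\gamma=C_2\big(\epsilon\log(1/\epsilon)+\beta+(\epsilon^2k^2/n)^{1/4}\big)$.*
2. *The rows are isotropic and $r$-subgaussian, and $\gamma=C_2(\sqrt\epsilon+\beta)$. Here the constants depend on $r$.*

*Proof.* We choose $C_1$ large, then $C_2$ large, and finally $c$ and $C$ so that $\gamma\le1/100$ and $C\ge C_0$. Since $L=\log(e/\beta^2)$, we have $\zeta^2\lesssim C_1^2\beta$, and so $\zeta^2\le\gamma$.

**Part (a), in both cases.** Fact 2.2 gives $\|X^\top X/n-I\|_{\rm op}\lesssim\beta$ with probability at least $0.999$. Let $\ell=\lceil3\epsilon n\rceil$. By Fact 2.2 and a union bound, with probability at least $0.999$ every submatrix of $\ell$ rows has squared operator norm $O(d+\ell\log(en/\ell))$. This is $O(n(\beta+\epsilon\log(1/\epsilon)))$. For any unit $v$ and any $w$ as in (a), the sum $\sum_i(1-w_i)\langle v,x_i\rangle^2$ is at most the sum of the $\ell$ largest values of $\langle v,x_i\rangle^2$. Part (a) follows.

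**Part (b), Gaussian case.** Here
$$\delta=\gamma^2/\epsilon\ge C_2^2\big(\epsilon\log^2(1/\epsilon)+\beta\log(1/\epsilon)+k/\sqrt n\big).\tag{5}$$
By Lemmas 2.6 and 2.7, the set $\mathcal K=\{G:\|G\|_{\rm sos}^4\le3+C_0k/\sqrt n\}$ satisfies the hypotheses of Theorem 1.8. That theorem gives (b) when $C_1\ge90$ and $C_2^2\ge C_0$.

**Part (c), Gaussian case.** Let $\theta=2\sqrt{\log(1/\epsilon)}$. For a unit $v$, put $t_i=\min(|\langle v,x_i\rangle|,\theta)$ and $\mu=\frac1n\sum_it_i^4$. Apply Fact 2.3 to the sets $\{x:|\langle v,x\rangle|>t\}$, whose Gaussian measure is $p(t)\le2e^{-t^2/2}$. Simultaneously for all $v$,
$$\mu\ge\int_0^\theta4t^3\Big(p(t)-O\big(\zeta\sqrt{p(t)}\big)\Big)\,dt\ge3-O(\epsilon+\zeta).$$

For $x,y\ge0$, convexity gives $\max(x-y,0)^4\ge x^4-4x^3y$. Hence
$$(s_i\langle v,x_i\rangle-e_i)^4\ge\max(s_it_i-|e_i|,0)^4\ge t_i^4-4\theta^4(1-s_i)-4\theta t_i^2|e_i|.$$
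Averaging and using Cauchy–Schwarz, the left side of (c) is at least
$$\mu-8\epsilon\theta^4-8\theta\zeta\sqrt\mu\ge(1-4\theta\zeta)\mu-8\epsilon\theta^4-4\theta\zeta.$$
If $\theta\zeta\le1/4$, this is at least $3-O(\epsilon\theta^4+\theta\zeta)$. If $\theta\zeta>1/4$, the same lower bound holds because the left side of (c) is nonnegative.

The function $x\sqrt{\log(e/x^2)}$ is increasing on $(0,1]$. Evaluating it at $\max(\beta,\epsilon)$ gives $\theta\zeta\lesssim C_1(\beta+\epsilon)\log(1/\epsilon)$. By (5), the loss $O(\epsilon\theta^4+\theta\zeta)$ is therefore at most $\delta$.

**Parts (b) and (c), subgaussian case.** Now $\delta\ge C_2^2\ge3$, so (c) is trivial. For (b), consider the seminorm
$$\Phi(X)=\sup_{U\in\mathrm{St}(d,k)}\ \min_E\Big(\|XU-E\|_{\rm sos}+\|E\|_{\rm op}/\sqrt{dL}\Big).$$
For a standard Gaussian matrix, the proof of (b) above shows that $\Phi=O(1)$ with probability at least $0.99$. The mean of a seminorm of a Gaussian vector is at most a constant times its median, so $\mathbf E\,\Phi=O(1)$ in that case. By Fact 2.5 and Markov's inequality, the subgaussian matrix has $\Phi(X)=O(\sqrt r)$ with probability at least $0.999$. This gives (b) when $C_1$ and $C_2$ are large in terms of $r$.

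In each case, the failure probabilities add up to less than $0.01$. ∎

### 4.3 Proofs of Theorems 1.4, 1.6 and 1.7

Write the samples before corruption as $\Sigma^{1/2}x_i$. By Lemma 4.4, Setting 2.9 holds with probability at least $0.99$. This event depends on neither the adversary nor the rule $\mathcal U(\cdot)$.

For Theorem 1.4, let $\mathcal U(B)$ be spanned by the top $k$ eigenvectors of $B$, with ties broken by a fixed rule. Theorem 3.1 and Lemma 3.2 give error $\eta=52\gamma$. For Theorem 1.6, let $\mathcal U(\cdot)$ be constant. Theorem 1.7 follows in the same way from the second case of Lemma 4.4. ∎

## 5 Conclusion

We showed that $O((d+k^2)/\epsilon^2)$ samples suffice to robustly recover each of the top $k$ principal components of a Gaussian in polynomial time, with near-optimal error. The matching lower bound on the $k^2$ term holds for low-degree tests, so it is evidence of hardness and not an unconditional proof. Subject to that qualification, robust PCA keeps its linear sample complexity up to about $\sqrt d$ components and no further.

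Our algorithm solves a convex program in every round, and is much slower than the algorithm of [DKPP23] for $k=1$. It would be interesting to know whether their potential-function method can bring the running time close to that of ordinary $k$-PCA.

## Appendix

### A Low-Degree Lower Bound

Let $\Sigma_0=I_k\oplus\frac14I_{d-k}$ and $\epsilon,\alpha\in(0,1/2]$. Under $H_0$, the $n$ samples are i.i.d. from $\mathcal N(0,\Sigma_0)$. Under $H_1$, we draw a uniformly random unit vector $v$ supported on the first $k$ coordinates, and the samples are i.i.d. from
$$(1-\epsilon)\,\mathcal N(0,\Sigma_0-\alpha vv^\top)+\epsilon\,\mathcal N\Big(0,\Sigma_0+\tfrac{\alpha(1-\epsilon)}\epsilon vv^\top\Big).$$
Except with probability $e^{-\epsilon n/3}$, this is a $2\epsilon$-corrupted set of samples from the first component. The inliers have $\lambda_k=1$ under $H_0$ and $\lambda_k=1-\alpha$ under $H_1$.

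**Theorem A.1.** *Suppose that $n\ge\epsilon^{-2}$ and $\alpha\le\frac14D^{-1/2}(\epsilon^2k^2/n)^{1/4}$. Then every polynomial $f$ of degree at most $D$ in the samples satisfies*
$$|\mathbf E_{H_1}f-\mathbf E_{H_0}f|\le\tfrac15\sqrt{\operatorname{Var}_{H_0}f}.$$

*Proof.* Rescale the last $d-k$ coordinates so that $H_0$ is standard Gaussian. Given $v$, a sample under $H_1$ is standard Gaussian on $v^\perp$ and has an independent component along $v$, whose law we call $A$. Let $h_\ell$ be the orthonormal Hermite polynomials, and let $a_\ell=\mathbf E_Ah_\ell$. The odd coefficients vanish, and
$$a_{2j}=\frac{(2j-1)!!}{\sqrt{(2j)!}}\Big((1-\epsilon)(-\alpha)^j+\epsilon\big(\alpha(1-\epsilon)/\epsilon\big)^j\Big).$$
Thus $a_0=1$, $a_2=0$, and $|a_{2j}|\le2\epsilon(\alpha/\epsilon)^j$ for $j\ge2$.

For $f$ of degree at most $D$, we have $\mathbf E_{H_1}f=\mathbf E_{H_0}[f\Lambda]$, where
$$\Lambda=\mathbf E_v\sum_{\ell_1+\dots+\ell_n\le D}\ \prod_ia_{\ell_i}h_{\ell_i}(\langle v,x_i\rangle).$$
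Let $v'$ be an independent copy of $v$. Hermite orthogonality gives
$$\mathbf E_{H_0}\Lambda^2=\sum_{\ell_1+\dots+\ell_n\le D}\mathbf E\langle v,v'\rangle^{\ell_1+\dots+\ell_n}\prod_ia_{\ell_i}^2.$$

For $2t\le D$ we have $\mathbf E\langle v,v'\rangle^{2t}\le(2t-1)!!/k^t\le(D/k)^t$. Put $x=\alpha^2D/(\epsilon^2k)$, so that $x\le1/(16\epsilon\sqrt n)\le1/16$. Then
$$\mathbf E_{H_0}\Lambda^2\le\Big(1+4\epsilon^2\sum_{j\ge2}x^j\Big)^n\le e^{8n\epsilon^2x^2}\le e^{1/32}\le1+\frac1{25}.$$
Since $\mathbf E_{H_0}\Lambda=1$, Cauchy–Schwarz completes the proof. ∎

### B Proof of Lemma 2.7

Appending columns cannot decrease $\|\cdot\|_{\rm sos}$, because a pseudo-expectation extends by setting the new variables to zero. By increasing $C_0$, we may therefore assume that $k$ exceeds a large constant.

Let $\xi_i=g_ig_i^\top-I$, viewed as a vector in the space of symmetric matrices, which has dimension $N=k(k+1)/2\le n$. For symmetric $A$ with $\|A\|_F=1$, the variable $\langle\xi_i,A\rangle$ has mean zero, variance $2$ and $\psi_1$-norm $O(1)$.

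Also, $\|\xi_i\|_F\le\|g_i\|_2^2+\sqrt k$ and $\Pr[\|g_i\|_2^2>t]\le2^{k/2}e^{-t/4}$. Since $k+\log n\lesssim(nN)^{1/4}$, a union bound verifies the remaining hypothesis of Fact 2.4. Hence, with probability at least $3/4$,
$$\frac1n\sum_i\langle\xi_i,A\rangle^2\le\big(2+O(k/\sqrt n)\big)\|A\|_F^2\quad\text{for all symmetric }A.\tag{6}$$

The mean $\bar\xi=\frac1n\sum_i\xi_i$ has $\mathbf E\|\bar\xi\|_F^2=k(k+1)/n$. So $\|\bar\xi\|_{\rm op}\le3k/\sqrt n$ with probability at least $3/4$. On both events, write
$$\frac1n\sum_i\langle g_i,v\rangle^4=\frac1n\sum_i\langle\xi_i,vv^\top\rangle^2+2\|v\|_2^2\,v^\top\bar\xi v+\|v\|_2^4.$$

The difference of the two sides of (6) is a positive semidefinite quadratic form in $A$. At $A=vv^\top$ it is therefore a sum of squares of quadratic forms in $v$. So is $\|v\|_2^2\cdot v^\top(\|\bar\xi\|_{\rm op}I-\bar\xi)v$. Thus every pseudo-expectation assigns the display above a value of at most $3+O(k/\sqrt n)$. ∎
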